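# A Note on Oldford's Breakdown Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Discard the observations whose responses are more than $c$ median absolute deviations from the median response, where $1\le c<\infty$, and fit the rest by least squares. Oldford (1983) showed that, for $n$ observations whose explanatory vectors are in general position in $\Re^p$, this estimator has replacement breakdown at least $(n-[n/2]-p)/n$. We give a simpler proof, valid with or without an intercept. It rests on one property of the median and on the fact that a projection does not lengthen a vector.

## 1. Introduction

Consider a sample $D_n=\{(\boldsymbol x_i^T,y_i): i=1,\dots,n\}$ from the linear model

$$y_i=\boldsymbol x_i^T\boldsymbol\beta+e_i,\qquad \boldsymbol\beta\in\Re^p,\quad p\ge 1,$$

to which an intercept may be added. Write $\mathcal D_{n,m}$ for the collection of samples obtained by replacing $m$ of the observations with arbitrary points of $\Re^{p+1}$. An estimator $\boldsymbol b$ has finite sample replacement breakdown $\epsilon^*=m/n$ [Donoho and Huber (1983)] when $m$ is the least integer for which

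$$\sup_{D\in\mathcal D_{n,m}}\|\boldsymbol b(D)-\boldsymbol b(D_n)\|=\infty. \tag{1.1}$$

All norms in this note are Euclidean lengths of vectors.

Oldford (1983) argued that a large $\epsilon^*$ does not by itself make an estimator resistant. His example is a slight modification of least squares whose breakdown is nevertheless close to one half in large samples. His proof, the only earlier one known to us, writes the estimator as a matrix times a vector and takes spectral norms. It expresses the norm of the matrix through the smallest eigenvalue of the contaminated cross-product matrix, and then removes the contaminated rows by an eigenvalue inequality.

The purpose of this note is to prove the same theorem without that apparatus. We bound the fitted values instead of the coefficients. Removing the contaminated rows then amounts to dropping terms from a sum of squares, and no formula for the estimator is needed.

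The ingredients are familiar, and only their arrangement into a proof of this theorem is claimed here. The count of uncontaminated observations that keep their weight is Oldford's. That a fit is controlled by its values at a few uncontaminated points in general position underlies the breakdown proof for least median of squares [Rousseeuw (1984)]. It also appears in a logistic regression example of Davies and Gather (2005, Section 4.6). Our projection inequality is a form of the usual comparison of a fit with the zero fit, which has been used for penalized estimators [Alfons, Croux and Gelper (2013), Shin and Park (2026)]. Gervini and Yohai (2002) give related breakdown results for least squares with weights computed adaptively from an initial robust fit. No result from these papers is used below.

## 2. The Estimator

For any sample, let $y'$ be the median of its responses. Call the distance from a response to $y'$ its *deviation*, and let MAD be the median of the deviations. Fix $c$ with $1\le c<\infty$. An observation is *retained* if

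$$\text{its deviation is at most } c\cdot\text{MAD}, \tag{2.1}$$

and is *discarded* otherwise. The estimator $\boldsymbol b^*$ is the least squares fit to the retained observations. When $n$ is even, a median may be any value in the closed interval between the two middle entries.

The assumptions are Oldford's, and concern only the original sample $D_n$:

A1. Each $y_i$ is a finite real number.

A2. Each $\boldsymbol x_i$ is a finite vector in $\Re^p$.

A3. No $p+1$ of the $\boldsymbol x_i$ lie on a common affine hyperplane of $\Re^p$.

We write

(i) $[a]$ for the integer part of $a$,

(ii) $M=\max_i|y_i|$, computed from $D_n$,

(iii) $X_J$ for the matrix with the original rows $\boldsymbol x_i^T$, $i\in J$, or $(1,\boldsymbol x_i^T)$, $i\in J$, if there is an intercept.

By A3, a nonzero affine function cannot vanish at $p+1$ of the $\boldsymbol x_i$. So in either model the map $\boldsymbol b\mapsto X_J\boldsymbol b$ is one-to-one whenever $J$ has $p+1$ elements.

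The one property of medians that we need is the following.

(∗) *An interval containing more than half the entries of a list contains its median.*

Indeed, these entries form a consecutive block of the sorted list, and a block of more than half the list covers the middle position or positions.

**Theorem** [Oldford (1983)]: Under A1–A3, for every $1\le c<\infty$ and with or without an intercept, $\boldsymbol b^*$ has finite sample replacement breakdown

$$\epsilon^*\ \ge\ \frac{n-[n/2]-p}{n}. \tag{2.2}$$

**Proof**: Let $0\le m<n-[n/2]-p$, and apply (2.1) to any $D\in\mathcal D_{n,m}$.

Since $m<n/2$, the unreplaced observations are a majority. Their responses lie in $[-M,M]$, so $|y'|\le M$ by (∗). Their deviations therefore lie in $[0,2M]$, so $\text{MAD}\le 2M$ by (∗). Hence every retained response, replaced or not, has absolute value at most $(1+2c)M$.

Since $c\ge1$, the discarded observations have deviations in $(\text{MAD},\infty)$, so by (∗) there are at most $[n/2]$ of them. At least $n-[n/2]-m>p$ observations are thus neither discarded nor replaced. Let $J$ index $p+1$ of these.

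Let $X$ and $\boldsymbol y$ be the design matrix and response vector of the retained observations. The rows of $X_J$ are among those of $X$, so the least squares solution $\boldsymbol b=\boldsymbol b^*(D)$ is unique. As $X\boldsymbol b$ is an orthogonal projection of $\boldsymbol y$,

$$\|X_J\boldsymbol b\|\ \le\ \|X\boldsymbol b\|\ \le\ \|\boldsymbol y\|\ \le\ (1+2c)M\sqrt n. \tag{2.3}$$

Because $X_J$ is one-to-one, (2.3) confines $\boldsymbol b$ to a bounded ellipsoid. This ellipsoid depends on $D$ only through $J$, and there are finitely many $J$. So $\boldsymbol b^*(D)$ is bounded over $\mathcal D_{n,m}$. The case $m=0$ shows that $\boldsymbol b^*(D_n)$ is well defined, and so the supremum in (1.1) is finite. ∎

## 3. Discussion

The chain (2.3) takes the place of all the matrix estimates in the original argument. The replaced explanatory vectors enter only through its middle term, which never has to be evaluated. The proof also supplies three things that the original leaves to the reader: the bound on the retained responses, the uniformity over $\mathcal D_{n,m}$ that (1.1) requires, and the case of an intercept.

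The theorem is now proved, and the two examples below only show how close (2.2) is to the truth. Both use the observation that, if a majority of the responses share one value, then by (∗) that value is $y'$ and $\text{MAD}=0$. Exactly the observations with that response are then retained.

First, assume A1–A3 and $n\ge 2p+1$. Replace $[n/2]+1$ observations by points $(\boldsymbol u_j^T,t)$, where $t>M$ and the $\boldsymbol u_j$ are fixed, in general position, and have nonzero sum. Only the replacements are retained, so $\boldsymbol b^*$ is $t$ times the least squares fit to a vector of ones. That fit is nonzero, since $X^T\boldsymbol 1\neq\boldsymbol 0$. Letting $t\to\infty$ and combining with (2.2) gives

$$\frac12-\frac pn\ \le\ \epsilon^*\ \le\ \frac12+\frac1n.$$

For fixed $p$ this yields Oldford's conclusion that $\epsilon^*\to\frac12$ as $n\to\infty$.

Second, in the model without an intercept, (2.2) is attained for every $c$ and every odd $n\ge2p+1$. Choose $D_n$ satisfying A1–A3 with $\boldsymbol x_1,\dots,\boldsymbol x_p$ orthogonal to a unit vector $\boldsymbol a$, with $y_1=\dots=y_p=1$, and with no other response equal to 1. Replace $m=n-[n/2]-p$ of the other observations by $(j\boldsymbol a^T/t,\,1)$, $j=1,\dots,m$. A majority of the responses now equal 1, so the criterion to be minimized is

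$$\sum_{i=1}^p(1-\boldsymbol x_i^T\boldsymbol b)^2+\sum_{j=1}^m(1-j\,\boldsymbol a^T\boldsymbol b/t)^2.$$

The first sum involves only the component of $\boldsymbol b$ orthogonal to $\boldsymbol a$, and the second only $\boldsymbol a^T\boldsymbol b$. Hence $\boldsymbol a^T\boldsymbol b^*=t\sum j\big/\sum j^2$, which tends to infinity with $t$.

Finally, the proof shows how little the theorem promises. The ellipsoids in (2.3) grow with $c$ and $M$, and are very long when some $p+1$ of the explanatory vectors make $X_J$ nearly rank deficient. Definition (1.1) asks only that they be bounded, which is the weakness Oldford's example was built to expose.

## References

Alfons, A., C. Croux and S. Gelper (2013), "Sparse Least Trimmed Squares Regression for Analyzing High-Dimensional Large Data Sets", *Annals of Applied Statistics 7*, pp. 226–248.

Davies, P.L. and U. Gather (2005), "Breakdown and Groups" (with discussion), *Annals of Statistics 33*, pp. 977–1035.

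Donoho, D.L. and P.J. Huber (1983), "The Notion of Breakdown Point", in *A Festschrift for Erich L. Lehmann*, P.J. Bickel, K. Doksum and J.L. Hodges, Jr. (eds.), Wadsworth: Belmont, California, pp. 157–184.

Gervini, D. and V.J. Yohai (2002), "A Class of Robust and Fully Efficient Regression Estimators", *Annals of Statistics 30*, pp. 583–616.

Oldford, R.W. (1983), "A Note on High Breakdown Regression Estimators", Technical Report No. 39, Center for Computational Research in Economics and Management Science, Massachusetts Institute of Technology.

Rousseeuw, P.J. (1984), "Least Median of Squares Regression", *Journal of the American Statistical Association 79*, pp. 871–880.

Shin, W. and S. Park (2026), "Sparse Regression Distilled from a Single Robust Fit", arXiv:2609.23937.
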